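# Slicing products of polytopes – more strict local solutions for the Standard Quadratic Optimization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $U_n$ be the largest number of strict local maximizers of a quadratic form in $n$ variables over the standard simplex. Equivalently, $U_n$ is the largest number of evolutionarily stable strategies (ESSs) of a symmetric $n\times n$ matrix. Bomze, Schachinger and Ullrich showed that $\gamma=\lim U_n^{1/n}$ is at least $15120^{1/24}\approx1.4933$, by finding a good matrix and multiplying copies of it. We give a construction which does better than multiplication. It starts from a strictly convex quadratic function on a nondegenerate polytope and cuts a product of many copies with one hyperplane, so that saddle points turn into maximizers. For every such starting instance with $N\ge2$ nondegenerate local maximizers, $B$ copies yield at least $c\sqrt B\,N^B$ ESSs without additional variables, where $c>0$ depends on the instance. Hence no instance of this polytopal type attains $\gamma$. An explicit application to a transportation polytope proves $\gamma>1.4973$, even for matrices whose ESSs all have the same support size. No computer search is involved.

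**Keywords** Local Solutions; Quadratic Optimization; Evolutionary Stability; Transportation Polytopes; Saddle Points

## 1 Introduction

### 1.1 Background and motivation

The *Standard Quadratic Optimization Problem (StQP)* for a symmetric $n\times n$ matrix $\mathsf A$ is

$$\max_{\mathbf x\in\Delta^n}\mathbf x^\top\mathsf A\mathbf x,\qquad \Delta^n=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge\mathbf o,\ \boldsymbol\eta^\top\mathbf x=1\},\tag{1}$$

where $\boldsymbol\eta$ is the all-ones vector. Its strict local solutions are the ESSs of the partnership game $\mathsf A$, and also the asymptotically stable states of the associated replicator dynamics [1]. We ask how many of them can coexist.

The theorem of Moon and Moser on maximal cliques [8] supplies the growth rate $3^{1/3}\approx1.4422$. Vickers and Cannings [11] raised it to $14^{1/7}\approx1.4579$, and Broom, Cannings and Vickers [4] to $30^{1/9}\approx1.4592$. The best published rate known to us is $15120^{1/24}\approx1.4933$, due to Bomze, Schachinger and Ullrich [3]. Constructions which control the support size were studied further in [2]. From above, Sperner's theorem limits the rate to $2$.

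Each of these lower bounds comes from a single matrix, say of order $n$ with $N$ ESSs. A product construction turns it into a matrix of order $Bn$ with $N^B$ ESSs. Only the maximizers of the factors are used in this step. The present paper also puts their saddle points to work.

### 1.2 Basic definitions and notation

We write $I(\mathbf x)=\{i:x_i>0\}$ for the support of $\mathbf x$, and $ESS(\mathsf A)$ for the set of strict local solutions of (1). As in [3], $\mathcal F_n^r$ consists of the symmetric matrices of order $n$ for which every KKT point of (1) is strictly complementary. This set is dense in the symmetric matrices [3, Section 2.1].

Let $U_n$ be the maximum of $|ESS(\mathsf A)|$ over all symmetric matrices of order $n$. Let $U_n^{(r)}$ be the maximum over $\mathcal F_n^r$, and $U_n^{(s)}$ the maximum over those matrices in $\mathcal F_n^r$ whose ESSs all have the same support size. By [4, Theorem 2] and [3, Theorem 15], the $n$-th roots of these three sequences converge to their suprema, denoted by

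$$\gamma\ \ge\ \gamma^{(r)}\ \ge\ \gamma^{(s)}.\tag{2}$$

A *polytopal instance* of order $n$ and rank $k\ge1$ consists of a nonempty bounded set

$$P=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge\mathbf o,\ \mathsf M\mathbf x=\mathbf b\},\qquad \mathsf M\in\mathbb R^{k\times n},$$

and a strictly convex quadratic function $f$. We require $P$ to be *nondegenerate*: for each $\mathbf x\in P$, the column submatrix $\mathsf M_{I(\mathbf x)}$ has rank $k$. Then $\mathbf x$ lies in the relative interior of a face of dimension $|I(\mathbf x)|-k$.

A point $\mathbf x\in P$ is a *strict KKT point* for $f$ if, for some $\mathbf y\in\mathbb R^k$, the *slack vector* $\mathbf z=\mathsf M^\top\mathbf y-\nabla f(\mathbf x)$ satisfies

$$z_i=0\quad(i\in I(\mathbf x)),\qquad z_i>0\quad(i\notin I(\mathbf x)).\tag{3}$$

A vertex with this property is called a *peak*. Thus a peak is a vertex at which $f$ has negative derivative along every edge.

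### 1.3 Main results and related work

**Theorem 1.** *There is a matrix in $\mathcal F^r_{2604}$ with more than $1.65\cdot80640^{93}$ ESSs, all of support size $931$. Consequently*

$$\gamma\ge\gamma^{(r)}\ge\gamma^{(s)}>1.4973 ,$$

*and $U_n\ge U_n^{(s)}>1.4973^n$ for all sufficiently large $n$.*

**Theorem 2.** *Suppose that a polytopal instance of order $n$ has $N\ge2$ peaks. Then there is $c>0$, depending on the instance, such that for every integer $B\ge1$ some polytopal instance of order $Bn$ has at least $c\sqrt B\,N^B$ peaks. Moreover, $\gamma^{(s)}>N^{1/n}$.*

The last inequality is strict. So every record obtained from a polytopal instance can be beaten, including the one in Theorem 1.

Several ingredients are classical. We pass from polytopes to the simplex by a quadratic penalty. The vertices of the transportation polytopes we use were counted by Klee and Witzgall [6]. The existence of a saddle between two maximizers is the mountain pass principle of Morse theory [5]; for distance functions on polytopes, see also [9]. The factor $\sqrt B$ is familiar from the $B$-cube, of which a hyperplane can cut on the order of $\sqrt B\,2^B$ edges [10]. What we add is a way to make the cut edges of a product into strict local solutions of an StQP, and a count of them.

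Section 2 develops the construction and proves Theorem 2. Section 3 applies it to a transportation polytope and proves Theorem 1.

## 2 Constructing many ESSs from polytopes

### 2.1 From a polytope to the simplex

**Lemma 3.** *If a polytopal instance of order $n$ and rank $k$ has $N$ peaks, then some matrix in $\mathcal F_n^r$ has at least $N$ ESSs, and all its ESSs have support size $k$. In particular, $\gamma^{(s)}\ge N^{1/n}$.*

*Proof.* Since $P$ is bounded, Gordan's theorem provides a strictly positive vector in the row space of $\mathsf M$. Its inner product with the points of $P$ is a positive constant. After a positive rescaling of the variables and invertible row operations, we may therefore assume

$$\mathsf M=\begin{pmatrix}\boldsymbol\eta^\top\\ \mathsf L\end{pmatrix},\qquad P=\{\mathbf x\in\Delta^n:\mathsf L\mathbf x=\mathbf o\}.$$

On the hyperplane $\boldsymbol\eta^\top\mathbf x=1$ write $f(\mathbf x)=\mathbf x^\top\mathsf H\mathbf x$ with $\mathsf H$ symmetric. Then $\mathsf H$ is positive definite on $\boldsymbol\eta^\perp$. By density of $\mathcal F_n^r$, we can choose symmetric matrices $\mathsf H_t\to\mathsf H$ as $t\to\infty$ such that

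$$\mathsf A_t=\mathsf H_t-t\,\mathsf L^\top\mathsf L\in\mathcal F_n^r .$$

We show that $\mathsf A_t$ has the required properties for large $t$.

Let $\mathbf v$ be a peak with support $I$, so that $\mathsf M_I$ is square and nonsingular. For $\mathbf x$ vanishing outside $I$, consider the square linear system in $(\mathbf x_I,\mu,\boldsymbol\lambda)$

$$\boldsymbol\eta^\top\mathbf x=1,\qquad \mathsf L\mathbf x=\boldsymbol\lambda/t,\qquad (\mathsf H_t\mathbf x)_I=\mu\boldsymbol\eta_I+\mathsf L_I^\top\boldsymbol\lambda .$$

Its limit as $t\to\infty$ is nonsingular and has the solution $\mathbf x=\mathbf v$. Hence for large $t$ it has a unique solution, with $\mathbf x_t\to\mathbf v$ and $I(\mathbf x_t)=I$.

The vector $\mu\boldsymbol\eta-\mathsf A_t\mathbf x_t=\mu\boldsymbol\eta+\mathsf L^\top\boldsymbol\lambda-\mathsf H_t\mathbf x_t$ vanishes on $I$ and converges to half the slack vector of $\mathbf v$. So it is eventually positive outside $I$. Furthermore, $\mathsf L$ is injective on the vectors in $\boldsymbol\eta^\perp$ which vanish outside $I$, so $\mathsf A_t$ is eventually negative definite on this subspace. These are the second-order sufficient conditions for $\mathbf x_t\in ESS(\mathsf A_t)$. Different peaks give different supports.

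Now suppose that along some sequence $t\to\infty$ there are $\mathbf x_t\in ESS(\mathsf A_t)$ with support size different from $k$. We may assume that they have a common support $I$ and converge to some $\bar{\mathbf x}$. For fixed $\mathbf v\in P$, first-order optimality gives

$$0\ge(\mathbf v-\mathbf x_t)^\top\mathsf A_t\mathbf x_t=(\mathbf v-\mathbf x_t)^\top\mathsf H_t\mathbf x_t+t\|\mathsf L\mathbf x_t\|^2 .$$

Thus $\bar{\mathbf x}\in P$, and so $|I|\ge|I(\bar{\mathbf x})|\ge k$. It follows that $|I|>k$, and there is $\mathbf d\ne\mathbf o$ vanishing outside $I$ with $\mathsf M\mathbf d=\mathbf o$. For large $t$ we have $\mathbf d^\top\mathsf A_t\mathbf d=\mathbf d^\top\mathsf H_t\mathbf d>0$. This contradicts local maximality of $\mathbf x_t$, since both $\pm\mathbf d$ are feasible directions. $\square$

### 2.2 Slicing a product

Fix a polytopal instance and a nonempty set $\mathcal V$ of its peaks. Let $\ell$ be a linear function which is integer at every vertex of $P$, and let $0<\tau<1$.

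A point $\mathbf p$ in the relative interior of an edge is a *crossing* if

- $\ell(\mathbf p)\in\tau+\mathbb Z$, and
- there is $u\in\mathbb R$ such that $\mathbf p$ and all points of $\mathcal V$ are strict KKT points for $f+u\ell$.

The number $u$ may depend on $\mathbf p$. A crossing is never a local maximizer, because $f+u\ell$ is strictly convex along its edge. The next result shows that one additional equation removes this defect.

**Proposition 4.** *Let $\mathcal C$ be a nonempty finite set of crossings, and let $B\ge1$ and $t$ be integers. Choose $\mathbf p\in\mathcal C$ and $\mathbf v_2,\dots,\mathbf v_B\in\mathcal V$ independently and uniformly. Suppose that*

$$\pi=\mathbb P\Big[\ell(\mathbf p)+\sum_{i=2}^B\ell(\mathbf v_i)=t+\tau\Big]>0 .$$

*Then the polytope*

$$Q=\Big\{(\mathbf x_1,\dots,\mathbf x_B)\in P^B:\ \sum_{i=1}^B\ell(\mathbf x_i)=t+\tau\Big\}$$

*with the objective $\sum_if(\mathbf x_i)$ is a polytopal instance of order $Bn$ and rank $Bk+1$. It has at least $B\,|\mathcal C|\,|\mathcal V|^{B-1}\pi$ peaks.*

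*Proof.* Clearly $Q$ is nonempty and bounded, and the objective is strictly convex.

To check nondegeneracy, take a point of $Q$. As $t+\tau\notin\mathbb Z$, some component $\mathbf x_i$ has $\ell(\mathbf x_i)\notin\mathbb Z$. Then $\ell$ is not constant on the smallest face containing $\mathbf x_i$. So the restriction of $\ell$ to the coordinates in $I(\mathbf x_i)$ is not in the row space of $\mathsf M_{I(\mathbf x_i)}$. The other $Bk$ equations are independent on the support of the point, by nondegeneracy of $P$. Hence all $Bk+1$ equations are independent there.

Consider a point of $Q$ with one component $\mathbf p\in\mathcal C$ and all other components in $\mathcal V$. There are exactly $B|\mathcal C||\mathcal V|^{B-1}\pi$ such points. Each has support size $Bk+1$ and is therefore a vertex.

Let $u$ belong to $\mathbf p$. Give the new equation the multiplier $-u$, and in each factor use the multipliers which certify (3) for $f+u\ell$. The slack vector is then the concatenation of the slack vectors of the components, so it satisfies (3). $\square$

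### 2.3 Consequences for counting ESSs

To apply Proposition 4 in general, we need one crossing. Call a polytopal instance *regular* if the following holds at every vertex, and at every relative interior point of an edge at which $f$ is stationary along that edge: the unique vector $\mathbf z=\mathsf M^\top\mathbf y-\nabla f(\mathbf x)$ which vanishes on $I(\mathbf x)$ has no further zero coordinate.

**Lemma 5.** *A regular instance with at least two peaks has a strict KKT point in the relative interior of an edge.*

*Proof.* Among all simple edge paths which join two distinct peaks, choose one on which the minimum $\omega$ of $f$ is largest. Both ends have values above $\omega$. By strict convexity, $\omega$ is attained at most once on each edge of the path. Assuming that the lemma fails, we construct a detour around each point $\mathbf p$ of the path with $f(\mathbf p)=\omega$.

If $\mathbf p$ is a vertex, the two adjacent edges of the path increase two coordinates $j,j'\notin I(\mathbf p)$. The derivatives $-z_j$ and $-z_{j'}$ of $f$ along these edges are nonnegative. Let $F$ be the two-dimensional face with support $I(\mathbf p)\cup\{j,j'\}$.

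If $\mathbf p$ lies inside an edge, then $f$ is stationary there along the edge, but $\mathbf p$ is not a strict KKT point. By regularity, $z_j<0$ for some $j\notin I(\mathbf p)$. Let $F$ be the two-dimensional face with support $I(\mathbf p)\cup\{j\}$.

In both cases, for $\mathbf x\in F\setminus\{\mathbf p\}$,

$$f(\mathbf x)>f(\mathbf p)+\nabla f(\mathbf p)^\top(\mathbf x-\mathbf p)=\omega-\mathbf z^\top\mathbf x\ge\omega .$$

Replace the one or two edges of the path which contain $\mathbf p$ by the rest of the boundary of the polygon $F$. After all replacements, the two peaks are joined by edges on which $f>\omega$. This contradicts the choice of the path. $\square$

*Proof of Theorem 2.* Small perturbations of $(\mathsf M,\mathbf b,f)$ preserve the $N$ peaks, since these are described by nonsingular linear systems and strict inequalities. They preserve boundedness by Gordan's theorem, and nondegeneracy by compactness. So we may assume that $\mathsf M$ and $\mathbf b$ are rational.

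Next add a small linear term $\mathbf w^\top\mathbf x$ to $f$. Each slack $z_j$ in the definition of regularity is an affine function of $\mathbf w$, in which $w_j$ has coefficient $-1$. The position of the stationary point of $f$ on the line through an edge is also a nonconstant affine function of $\mathbf w$. Avoiding countably many hyperplanes, we can make the instance regular and ensure that no such stationary point divides its edge in a rational ratio.

Let $\mathcal V$ consist of the $N$ peaks, and let $\mathbf p$ be the point from Lemma 5. Choose a coordinate which is not constant on the edge of $\mathbf p$. Let $\ell$ be a positive multiple of this coordinate which is integer at all vertices. Then $\ell(\mathbf p)$ is irrational; let $\tau$ be its fractional part. With $u=0$, the point $\mathbf p$ is a crossing.

Take $\mathcal C=\{\mathbf p\}$. The integer random variable $\ell(\mathbf p)-\tau+\sum_{i=2}^B\ell(\mathbf v_i)$ has variance at most $\kappa^2B$, with $\kappa\ge1$ independent of $B$. By Chebyshev's inequality, a set of at most $4\kappa\sqrt B+1\le5\kappa\sqrt B$ integers carries probability at least $3/4$. So $\pi\ge3/(20\kappa\sqrt B)$ for some $t$.

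Proposition 4 now gives at least $c\sqrt B\,N^B$ peaks, with $c=3/(20\kappa N)$. For $B>c^{-2}$ this exceeds $N^B$, and Lemma 3 yields $\gamma^{(s)}>N^{1/n}$. $\square$

## 3 Coexistence of many ESSs from a transportation polytope

### 3.1 The base instance

Let $P$ be the set of nonnegative $4\times7$ matrices $X$ with row sums $7$ and column sums $4$, and let

$$f(X)=\tfrac12\sum_{r,j}X_{rj}^2 .$$

After one redundant equation is dropped, $n=28$ and $k=10$.

View the support of $X$ as a bipartite graph on the rows and columns. A component with $p$ rows and $q$ columns satisfies $7p=4q$, so the graph is connected. Hence $P$ is nondegenerate, and its vertices are the points whose support is a spanning tree.

Such a tree has ten edges, so at least four columns have a single positive entry. That entry equals $4$, and a row has room for only one of them. So each row has exactly one such column. The other three columns have two positive entries each, and they form a tree on the four rows. This tree determines all entries.

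Let $a,b,c,d$ denote the rows in some order, and write, for instance, $3b+a$ for a column with $3$ in row $b$ and $1$ in row $a$. Every vertex has the columns $4a,4b,4c,4d$, together with one of the following triples:

$$\textit{star:}\quad 3b+a,\ \ 3c+a,\ \ 3d+a;\qquad\qquad\textit{path:}\quad 3a+b,\ \ 2b+2c,\ \ c+3d .$$

There are $4$ stars and $12$ paths on four labelled rows, and the seven columns can be arranged in any order. In agreement with [6], the vertex set $\mathcal V$ has

$$N=16\cdot7!=80640$$

elements, of which $N/4$ are stars and $3N/4$ are paths.

Fix a set $R$ of two rows and a set $T$ of three columns, with indicator functions $\rho$ and $\chi$, and put

$$\ell(X)=\sum_{r\in R,\ j\in T}X_{rj}.$$

This function is integer at the vertices, and $0\le\ell\le12$ on $P$.

We need a formula for the slacks. Fix a vertex $V$. For an entry $e=(r,j)$ outside its tree, let $D_e$ be the matrix with alternating entries $\pm1$ on the cycle closed by $e$, with $+1$ at $e$. Suppose this cycle visits the rows $r_1,\dots,r_p,r_{p+1}=r_1$, and that column $j_i$ has $+1$ in row $r_i$ and $-1$ in row $r_{i+1}$. Then

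$$\ell(D_e)=\sum_{i=1}^p\chi_{j_i}(\rho_{r_i}-\rho_{r_{i+1}}).\tag{4}$$

The cycle enters $R$ as often as it leaves $R$. Therefore $|\ell(D_e)|\le2$, and $|\ell(D_e)|\le1$ unless the cycle visits all four rows, alternately inside and outside $R$.

For $X\in P$, choose *potentials* $y_r,q_j$ with $X_{rj}=y_r+q_j$ on the tree of $V$, and put $\zeta_e=y_r+q_j$. Choose the multipliers for $f+u\ell$ at $X$ so that the slacks vanish on the tree. Since $D_e$ has zero row and column sums, the remaining slacks are

$$z_e=-\langle X,D_e\rangle-u\,\ell(D_e)=\zeta_e-X_e-u\,\ell(D_e).\tag{5}$$

**Lemma 6.** *For $|u|<1$, all $N$ vertices are peaks for $f+u\ell$.*

*Proof.* Take $X=V$. The row potentials $(y_a,y_b,y_c,y_d)$ are $(0,2,2,2)$ for a star and $(2,0,0,2)$ for a path. In both cases $\zeta_e\ge2$ outside the tree, with two exceptions: for a path, the entries $(c,\,3a+b)$ and $(b,\,c+3d)$ have $\zeta_e=1$. Their cycles visit only two rows. So (4) and (5) give $z_e>0$ for all entries outside the tree. $\square$

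### 3.2 Finding the crossings

**Lemma 7.** *For $\tau=5/8$ there are at least $\frac{11}{10}N$ crossings.*

*Proof.* We consider six families of pairs $(V,e_0)$, where $V$ is a vertex and $e_0$ is an entry outside its tree. Put $D=D_{e_0}$ and $X=V+sD$, as specified in Table 1. Columns keep their names when their entries change. In a path, $m$ and $m'$ denote the columns $2b+2c$ and $c+3d$.

| family | $V$ | $e_0$ | pairs | $s$ | changed columns |
|---|---|---|---|---|---|
| 1 | star | $(a,g)$ | $3N/4$ | $\tau$ | $g:4b\to(4-\tau)b+\tau a$; $\ h:3b+a\to(3+\tau)b+(1-\tau)a$ |
| 2 | path | $(b,g)$ | $3N/2$ | $\tau$ | $g:4a\to(4-\tau)a+\tau b$; $\ h:3a+b\to(3+\tau)a+(1-\tau)b$ |
| 3 | star | $(b,g)$ | $3N/4$ | $1+\tau$ | $g:4a\to(3-\tau)a+(1+\tau)b$; $\ h:3b+a\to(2-\tau)b+(2+\tau)a$ |
| 4 | path | $(a,g)$ | $3N/2$ | $1+\tau$ | $g:4b\to(3-\tau)b+(1+\tau)a$; $\ h:3a+b\to(2-\tau)a+(2+\tau)b$ |
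| 5 | star | $(c,g)$ | $3N/2$ | $\tau$ | $g:4b\to(4-\tau)b+\tau c$; $\ h:3b+a\to(3+\tau)b+(1-\tau)a$; $\ h':3c+a\to(3-\tau)c+(1+\tau)a$ |
| 6 | star | $(c,g)$ | $3N/2$ | $\tau$ | $g:3b+a\to3b+(1-\tau)a+\tau c$; $\ h:3c+a\to(3-\tau)c+(1+\tau)a$ |

*Table 1: Six families of points on edges.*

We retain only the pairs with $\ell(D)=1$. Then $X$ lies in the relative interior of an edge, and $\ell(X)\in\tau+\mathbb Z$. Different retained pairs give different points, because $X$ determines the edge and $V$ is the end of that edge where $\ell$ is smaller.

By (5), the slack at $e_0$ vanishes for $u=\zeta_{e_0}-s$. Table 2 lists this value, the row potentials, and all entries outside the support of $X$ with $\zeta_e\le1$.

| family | $(y_a,y_b,y_c,y_d)$ | $u$ | entries with $\zeta_e\le1$, and their values $\zeta_e$ |
|---|---|---|---|
| 1 | $(0,\frac{13}4,2,2)$ | $-\frac12$ | none |
| 2 | $(\frac{13}4,0,0,2)$ | $-\frac12$ | $(c,g):\frac18$; $\ (c,h):\frac38$; $\ (b,m'):1$ |
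| 3 | $(0,-\frac54,2,2)$ | $-\frac12$ | $(b,4c),(b,4d):\frac34$; $\ (b,3c+a),(b,3d+a):-\frac14$ |
| 4 | $(-\frac54,0,0,2)$ | $-\frac12$ | $(a,m),(a,4d):\frac34$; $\ (b,m'):1$; $\ (a,m'):-\frac14$ |
| 5 | $(0,\frac{13}4,\frac34,2)$ | $\frac14$ | $(a,g):\frac18$ |
| 6 | $(0,\frac{21}8,\frac34,2)$ | $\frac12$ | none |

*Table 2: Potentials, multipliers and small slacks.*

Throughout, $|u|\le\frac12$, so Lemma 6 applies. Hence $X$ is a crossing whenever $\zeta_e-u\ell(D_e)>0$ for all $e$ outside its support. By (4), this holds automatically if $\zeta_e>1$. It also holds if $\zeta_e>\frac12$ and the cycle of $e$ visits at most three rows. Only the remaining entries of Table 2 need attention.

Row and column permutations act transitively on each family. To find the proportion of crossings in a family, we may therefore fix $(V,e_0)$ and choose $R$ and $T$ uniformly at random.

In all families except the fifth, $\ell(D)=(\chi_g-\chi_h)\varepsilon$, where $\varepsilon$ is the difference of the values of $\rho$ on the two rows of the cycle. Thus

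$$\mathbb P[\ell(D)=1]=\frac23\cdot\frac{3\cdot4}{7\cdot6}=\frac4{21}.$$

Condition on this event. Then $\varepsilon=\pm1$ with equal probabilities, and two of the five columns other than $g,h$ belong to $T$. For these five columns put $\delta_j=(\chi_j-\chi_h)\varepsilon\in\{0,1\}$. Independently of the position of the other two rows relative to $R$, for $j\ne j'$,

$$\mathbb P[\delta_j=1]=\tfrac12\big(\tfrac25+\tfrac35\big)=\tfrac12,\qquad \mathbb P[\delta_j=\delta_{j'}=1]=\tfrac12\big(\tfrac1{10}+\tfrac3{10}\big)=\tfrac15 .\tag{6}$$

*Families 1 and 6.* Nothing remains to be checked. They contribute $\frac34\cdot\frac4{21}N=\frac17N$ and $\frac32\cdot\frac4{21}N=\frac27N$ crossings.

*Family 2.* If $\rho_c=\rho_b$, formula (4) gives $\ell(D_{(c,g)})=1$ and $\ell(D_{(c,h)})=0$. If $\rho_c=\rho_a$, both values equal $\delta_m$. They are nonnegative in either case. Since $u<0$, both slacks are positive. The contribution is $\frac27N$.

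*Family 3.* For each of the columns $j=3c+a$ and $j=3d+a$, we have $\ell(D_{(b,j)})=\delta_j$. The slack is $-\frac14+\frac12\delta_j$, so we need $\delta_j=1$ for both columns. By (6), the contribution is $\frac34\cdot\frac4{21}\cdot\frac15N=\frac1{35}N$.

*Family 4.* First consider $e=(a,4d)$. If the rows alternate between $R$ and its complement, then $\ell(D_e)=\delta_{4d}-\delta_{m'}+\delta_m\ge-1$. Otherwise $|\ell(D_e)|\le1$. So the slack is at least $\frac14$.

For $e=(a,m')$, the value $\ell(D_e)$ is $\delta_{m'}$ if $\rho_c=\rho_b$, and $\delta_m$ if $\rho_c=\rho_a$. The slack $-\frac14+\frac12\ell(D_e)$ is thus positive with probability $\frac12$. The contribution is $\frac32\cdot\frac4{21}\cdot\frac12N=\frac17N$.

*Family 5.* Here

$$\ell(D)=\chi_g(\rho_c-\rho_b)+\chi_h(\rho_b-\rho_a)+\chi_{h'}(\rho_a-\rho_c).$$

The slack at $(a,g)$ is $\frac18-\frac14(\chi_g-\chi_h)(\rho_a-\rho_b)$. Exactly one of the rows $a,b,c$ is separated from the other two by $R$, each with probability $\frac13$. In each case $\ell(D)=1$ has probability $\frac27$. Given $\ell(D)=1$:

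- If the separated row is $c$, the slack is $\frac18$.
- If it is $b$, the slack is $-\frac18$.
- If it is $a$, then $(\chi_{h'}-\chi_h)(\rho_a-\rho_b)=1$. The slack is positive exactly when $\chi_g=\chi_h$, which has probability $\frac12$, as in (6).

The contribution is $\frac32\cdot\frac27\cdot\frac13\big(1+0+\frac12\big)N=\frac3{14}N$.

Finally, $\frac17+\frac27+\frac27+\frac1{35}+\frac17+\frac3{14}=\frac{11}{10}$. $\square$

### 3.3 Counting the solutions

It remains to estimate the probability $\pi$ in Proposition 4.

**Lemma 8.** *For $V$ uniform on $\mathcal V$, the variable $\ell(V)-6$ is symmetric and has variance $\sigma^2=43/7$. Its characteristic function is*

$$\varphi(\theta)=\frac{20+36\cos\theta+44\cos2\theta+18\cos3\theta+12\cos4\theta+6\cos5\theta+4\cos6\theta}{140},$$

*and $|\varphi(\theta)|\le0.81$ for $\pi/12\le|\theta|\le\pi$.*

*Proof.* A row permutation which exchanges $R$ with its complement sends $\ell$ to $12-\ell$. This proves symmetry.

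For each column of $V$, add its two entries in the rows of $R$. Up to order, and up to replacing all seven numbers $x$ by $4-x$, the result is one of the three vectors below. Every star gives the first vector, and the paths give each vector equally often. The value $\ell(V)$ is the sum of three randomly selected coordinates. The last column counts the $35$ triples according to $|\ell(V)-6|=0,1,\dots,6$.

| vector | probability | numbers of triples |
|---|---|---|
| $(4,4,4,1,1,0,0)$ | $1/2$ | $3,12,9,6,2,2,1$ |
| $(4,4,4,2,0,0,0)$ | $1/4$ | $9,0,18,0,6,0,2$ |
| $(4,4,3,2,1,0,0)$ | $1/4$ | $5,12,8,6,2,2,0$ |

This gives $\varphi$ and $\sigma^2=860/140$.

Everywhere $\varphi\ge-100/140$. On $[0,\pi/6]$ the function is decreasing, and $\varphi(\pi/12)<0.809$. On $[\pi/6,\pi]$, with $x=\cos\theta$,

$$1-\varphi(\theta)\ge\frac{36(1-x)+88(1-x^2)}{140}>0.19 .$$

Indeed, the middle expression is concave in $x$ and exceeds $0.19$ at $x=-1$ and at $x=\sqrt3/2$. $\square$

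*Proof of Theorem 1.* Apply Proposition 4 with $\tau=5/8$, the set $\mathcal C$ of crossings found in Lemma 7, and $t=6B$. To avoid a clash with the number $\pi$, denote the probability in that proposition by $p_B$.

For $\mathbf p$ uniform on $\mathcal C$, the integer $K=\ell(\mathbf p)-\tau-6$ satisfies $|K|\le6$. Put $\psi(\theta)=\mathbb E\cos K\theta$. Since $\varphi$ is real, Fourier inversion gives

$$p_B=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)^{B-1}\psi(\theta)\,d\theta .$$

For $|\theta|\le\pi/12$ we have

$$\varphi(\theta)\ge1-\tfrac12\sigma^2\theta^2>0,\qquad \psi(\theta)\ge\max\{0,\,1-18\theta^2\}.$$

Note that $1/\sqrt{18}<\pi/12<\sqrt2/\sigma$. Using Lemma 8 on the rest of the interval, we obtain

$$p_B\ge\frac1{2\pi}\int_{-\sqrt2/\sigma}^{\sqrt2/\sigma}\Big(1-\frac{\sigma^2\theta^2}2\Big)^{B-1}(1-18\theta^2)\,d\theta-0.81^{B-1},$$

because the integrand here is nonpositive for $|\theta|\ge1/\sqrt{18}$.

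By the beta integral and the log-convexity of $\Gamma$,

$$J:=\int_{-1}^1(1-x^2)^{B-1}dx=\frac{\sqrt\pi\,\Gamma(B)}{\Gamma(B+\frac12)}\ge\sqrt{\frac\pi B},\qquad \int_{-1}^1x^2(1-x^2)^{B-1}dx=\frac J{2B+1}.$$

Therefore, for $B\ge3$,

$$p_B\ge\frac1{\sqrt{2\pi\sigma^2B}}\Big(1-\frac{36}{\sigma^2(2B+1)}\Big)-0.81^{B-1}.$$

Take $B=93$. The square root is less than $59.92$, the bracket exceeds $0.9686$, and the last term is less than $10^{-8}$. Hence $p_{93}>0.01616$.

The sliced product has order $93\cdot28=2604$ and rank $93\cdot10+1=931$. Its number of peaks is at least

$$93\cdot\tfrac{11}{10}\cdot0.01616\cdot N^{93}>1.65\cdot80640^{93}.$$

Lemma 3 provides the required matrix. Finally,

$$\ln\gamma^{(s)}\ge\frac{\ln80640}{28}+\frac{\ln1.65}{2604}>0.403491+0.000192>0.403664>\ln1.4973 .$$

The remaining assertions follow from (2) and from the convergence of $(U_n^{(s)})^{1/n}$ to $\gamma^{(s)}$. $\square$

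### 3.4 Discussion and consequences

Transportation polytopes are already implicit in the computer search of [3]. The cyclically symmetric matrix of order $21$ in [3, Table 1] has zero diagonal, entry $7$ where the index difference is a nonzero multiple of $3$ or $7$, and entry $15$ elsewhere. Arrange its variables as a $3\times7$ array $X$. On the simplex, its quadratic form becomes

$$15+\sum_{r,j}X_{rj}^2-8\sum_r\Big(\sum_jX_{rj}\Big)^2-8\sum_j\Big(\sum_rX_{rj}\Big)^2 ,$$

which is a penalized form of the kind used in Lemma 3. The numbers $4410$ and $15120$ reported there for the orders $21$ and $24$ are the vertex numbers of the $3\times7$ and $3\times8$ transportation polytopes with equal row sums and equal column sums [6].

In Theorem 1, the larger part of the numerical gain over $1.4933$ comes from the base instance, since $80640^{1/28}\approx1.49704$. Slicing raises this to about $1.49733$. The second gain is small, but it cannot be reached by multiplying copies of the base instance. By Theorem 2, slicing can also be repeated indefinitely, with a strict gain each time.

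## 4 Conclusion

A hyperplane section of a product can carry more strict local solutions than the product itself, with the same number of variables. This gives $\gamma>1.4973$ and shows that no polytopal instance attains $\gamma$.

The results have three limitations. First, Theorem 2 concerns polytopal instances only; we have not proved $U_n<\gamma^n$ for arbitrary symmetric matrices. Second, we do not improve the bounds of [3] for global solutions or for cyclically symmetric matrices. Third, the gap to the upper bound $2$ remains wide. By the Upper Bound Theorem [7], a polytope with at most $n$ facets has at most $2\big((1+\sqrt5)/2\big)^n$ vertices, so counting peaks cannot give a rate above the golden ratio. We do not know whether $\gamma>3/2$.
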